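\documentclass[3p,times]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\HL}{\mathcal{H}}

\begin{document}

\begin{frontmatter}

\title{Bounding Geometric Nonwindowed Scattering Transforms by Telescoping Resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\M$ be a closed Riemannian manifold and let $1<q<2$. Chua and Yang showed that, under a condition on the coordinate charts of $\M$, each layer of the $q$-nonwindowed geometric scattering transform is a Lipschitz map from $\Lb^q(\M)$ to $\ell^2$. We give a short proof in which their Calder\'on--Zygmund argument is replaced by a telescoping sum of norms of resolvents. It covers all of their low pass filters, needs no condition on the charts, and gives a Lipschitz constant $O((q-1)^{-1/2})$ per layer. The only kernel estimate that we quote for it is the Gaussian upper bound for the heat kernel.
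\end{abstract}

\end{frontmatter}

\section{Introduction}

Throughout, $\M$ is a smooth compact Riemannian manifold of dimension $n$ with empty boundary. We write $\mu$ for its volume measure, $r(x,y)$ for its distance, $B(x,s)$ for its balls, and $L=-\Delta$ for its nonnegative Laplace--Beltrami operator. Signals are real valued, and $\|\cdot\|_q$ is the norm of $\Lb^q(\M)$. For a diffeomorphism $\xi$ of $\M$, we set $V_\xi f=f\circ\xi^{-1}$ and $\|\xi\|_\infty=\sup_x r(x,\xi(x))$. We take $\M$ to be connected; otherwise one applies the linear estimates below on each of the finitely many components.

Mallat \cite{mallat} introduced the scattering transform as a model of a convolutional network whose filters are fixed wavelets, and Perlmutter, Gao, Wolf, and Hirn \cite{geometric} carried it over to compact manifolds. Taking the $\Lb^q$ norm of each output of the network gives a nonwindowed transform. For $1<q<2$, this was studied on $\R^n$ by Chua, Hirn, and Little \cite{chl} and on manifolds by Chua and Yang \cite{cy}. The main result of the latter paper, \cite[Theorem 12]{cy}, states that the $m$th layer is Lipschitz from $\Lb^q(\M)$ to $\ell^2(\Z^m)$. Its proof uses size and smoothness estimates for the wavelet kernels, a Calder\'on--Zygmund decomposition, a weak $(1,1)$ bound for the Littlewood--Paley $g$-function, and vector-valued interpolation. It assumes that two constants attached to an atlas satisfy $c_1c_2<2$.

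For smooth symbols, Littlewood--Paley estimates on any compact manifold also follow from the multiplier theorem of Seeger and Sogge \cite{ss}, which is a deeper result than the one we are after. Indeed, scattering only requires the wavelet operators $\Psi_j$ to satisfy
\begin{equation}\label{eq:goal}
\sum_{j\in\Z}\|\Psi_jf\|_q^2\le C(q)\|f\|_q^2,
\end{equation}
where the sum is outside the norm. Ivanovici and Planchon \cite{ip}, whose work is the closest to ours, observed that inequalities of this type have more elementary proofs. They prove the dual inequality for smooth dyadic cutoffs from an energy identity for the heat flow, $\Lb^p$ bounds for $\sqrt t\,\nabla e^{t\Delta}$, complex interpolation, and the Helffer--Sj\"ostrand formula. In a related direction, Hyt\"onen and Naor \cite[Lemma 24]{hn} sum differences of a diffusion semigroup by means of Rota's dilation theorem and martingale cotype; see also \cite{xu}.

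We prove \eqref{eq:goal}, and with it \cite[Theorem 12]{cy} on every $\M$, without singular integrals, maximal functions, operator interpolation, martingales, or gradient estimates. The proof is complete at the end of Section \ref{sec:main}. Afterwards, we recover the $g$-function bound and the diffeomorphism stability theorem of \cite{cy}, again without the condition on the charts.

\subsection{Convexity and Telescoping}

The resolvents $R_j=(I+2^jL)^{-1}$ are contractions on $\Lb^q(\M)$, and they satisfy
\begin{equation}\label{eq:midpoint}
R_jf=\tfrac12\left(R_{j-1}f+R_jR_{j-1}f\right).
\end{equation}
Thus $R_jf$ is the midpoint of two functions of norm at most $\|R_{j-1}f\|_q$. By convexity, the size of $R_{j-1}f-R_jf$ is controlled by the drop in norm from step $j-1$ to step $j$, and these drops telescope. This use of \eqref{eq:midpoint} is our main simplification. It gives \eqref{eq:goal} for resolvent differences, and passing from these to wavelets takes only estimates at a single scale.

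The other ideas are classical. Trading a drop in norm for an increment is the mechanism behind Birkhoff's proof of the mean ergodic theorem \cite{birkhoff} and Pisier's martingale inequality \cite{pisier}; see also \cite{ar}. Lemma \ref{lem:scale} is a known estimate, which we prove by the Fourier series method of Dixmier, Hulanicki, and Hebisch \cite{dixmier,hulanicki,hebisch}. Lemma \ref{lem:root} is a Landau--Kolmogorov argument, akin to results on roots of flat functions in \cite{ks,rs}. The passage between two dyadic families in Theorem \ref{thm:lp} is the usual almost orthogonality argument, as in \cite{ip}.

\section{A Review of Geometric Wavelets and Scattering}

\subsection{Spectral Filters and the Heat Kernel}

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $L$, and let $\{e_k\}$ be a corresponding real orthonormal basis of eigenfunctions. A bounded function $\theta$ on $[0,\infty)$ defines an operator by $\theta(L)e_k=\theta(\lambda_k)e_k$. If $\theta$ decays rapidly, this operator has the smooth symmetric kernel $\sum_k\theta(\lambda_k)e_k(x)e_k(y)$, so it is bounded on every $\Lb^q(\M)$.

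As in \cite{cy}, fix a nonnegative, nonincreasing function $G$ on $[0,\infty)$ with $G(0)>0$ that is the restriction of a Schwartz function. The wavelet operators are
\begin{equation}\label{eq:wavelet}
\Psi_jf=f*\psi_j=F(2^jL)f\quad(j\in\Z),\qquad F(s)=\left[G(s/2)^2-G(s)^2\right]^{1/2}.
\end{equation}
Unless we say otherwise, $C$ is a constant that depends only on $\M$ and $G$ and may change from line to line. We also fix
\[
N=n+2,\qquad T=2/\lambda_1 .
\]

We use two standard facts about $\M$. First, $\mu(B(x,s))\le Cs^n$ for all $x$ and all $s>0$. Consequently,
\begin{equation}\label{eq:volume}
\int_\M e^{-r(x,y)/s}\,d\mu(y)=\int_0^\infty e^{-\tau}\mu(B(x,\tau s))\,d\tau\le Cs^n .
\end{equation}
Second, the kernel $p_t$ of $e^{-tL}$ satisfies, for all $t>0$,
\begin{equation}\label{eq:heat}
\int_\M p_t(x,y)\,d\mu(y)=1,\qquad 0\le p_t(x,y)\le C\min\{t,1\}^{-n/2}e^{-r(x,y)^2/(8t)} .
\end{equation}
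For $t\le1$, this is the Gaussian upper bound of \cite{liyau}. For $t>1$, it holds because $p_t\le\max p_1$ and $\M$ has finite diameter. In particular, $e^{-tL}$ is a contraction on each $\Lb^q(\M)$. Since $\rho^2/(8\nu)\ge\rho-2\nu$, we also have
\begin{equation}\label{eq:heat2}
p_{\nu t}(x,y)\le Ct^{-n/2}e^{2\nu-r(x,y)/\sqrt t}\qquad(0<t\le T,\ \nu\ge1).
\end{equation}

\subsection{The Geometric Scattering Transform}

Set $U[j]f=|\Psi_jf|$. For a path $p=(j_1,\dots,j_m)\in\Z^m$, set $U[p]=U[j_m]\cdots U[j_1]$, where the empty path gives the identity. The $m$th layer of the $q$-nonwindowed geometric scattering transform is the array
\[
\overline S_q^mf=\bigl(\|U[p]f\|_q\bigr)_{p\in\Z^m}.
\]
Following \cite{chl,cy}, we measure it in $\ell^2(\Z^m)$.

\section{A Littlewood--Paley Inequality for Geometric Wavelets}

Three lemmas lead to \eqref{eq:goal}. The first concerns the operators
\[
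R_j=(I+2^jL)^{-1}=\int_0^\infty e^{-\tau}e^{-\tau2^jL}\,d\tau,\qquad
D_j=R_{j-1}-R_j=\sigma(2^jL),\qquad \sigma(s)=\frac{s}{(1+s)(2+s)} .
\]
The integral formula shows that $R_j$ is a contraction on $\Lb^q(\M)$. The identity \eqref{eq:midpoint} follows from
$\frac1{1+s}=\frac12\bigl(1+\frac1{1+s}\bigr)\frac1{1+s/2}$.

\begin{lemma}\label{lem:telescope}
For $1<q\le2$ and $f\in\Lb^q(\M)$, we have
\[
\sum_{j\in\Z}\|D_jf\|_q^2\le\frac4{q-1}\|f\|_q^2 .
\]
\end{lemma}

\begin{proof}
The derivative of $|\cdot|^q$ is locally absolutely continuous. Hence, for real $u$ and $v\ne0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\frac{|u+v|^q+|u-v|^q}2-|u|^q
=\frac{q(q-1)}2\,v^2\int_{-1}^1(1-|\tau|)|u+\tau v|^{q-2}\,d\tau
\ge\frac{q-1}2\,v^2(|u|+|v|)^{q-2}.
\end{equation}
When $v=0$, we read the right side as $0$. Take $u=R_jf$ and $v=D_jf$, and put $w_j=|u|+|v|$. Then $u+v=R_{j-1}f$, and $u-v=R_jR_{j-1}f$ by \eqref{eq:midpoint}. Both functions have norm at most $\|R_{j-1}f\|_q$, so integrating \eqref{eq:taylor} yields
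\[
\frac{q-1}2\int_\M|D_jf|^2w_j^{q-2}\,d\mu\le\|R_{j-1}f\|_q^q-\|R_jf\|_q^q .
\]
The right side telescopes, and therefore
\begin{equation}\label{eq:weighted}
\sum_{j\in\Z}\int_\M|D_jf|^2w_j^{q-2}\,d\mu\le\frac2{q-1}\|f\|_q^q .
\end{equation}
H\"older's inequality with exponents $2/q$ and $2/(2-q)$ gives
\begin{equation}\label{eq:holder}
\|D_jf\|_q^2\le\|w_j\|_q^{2-q}\int_\M|D_jf|^2w_j^{q-2}\,d\mu .
\end{equation}
Finally, $w_j=\max\{|u+v|,|u-v|\}$ has norm at most $2\|f\|_q$. Summing \eqref{eq:holder} over $j$ proves the lemma.
\end{proof}

The second lemma bounds a filter that lives at one scale.

\begin{lemma}\label{lem:scale}
Suppose that $\theta\in C^N(\R)$ is supported in $[1/2,2]$. For all $t>0$ and $1\le q\le\infty$, we have
\[
\|\theta(tL)f\|_q\le C\|\theta\|_{C^N}\|f\|_q .
\]
\end{lemma}

\begin{proof}
If $t>T$, then $\theta(tL)=0$, so assume that $t\le T$. The function $\theta(-\log z)/z$ is supported in $[e^{-2},e^{-1/2}]$. Extend it by zero to $[-\pi,\pi]$ and expand it in a Fourier series $\sum_\ell b_\ell e^{i\ell z}$. Integration by parts gives $|b_\ell|\le C\|\theta\|_{C^N}(1+|\ell|)^{-N}$. Substituting $z=e^{-t\lambda_k}$, we see that the kernel of $\theta(tL)$ is $K=\sum_{\ell\in\Z}b_\ell K_\ell$, where
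\[
K_\ell(x,y)=\sum_{k\ge0}\exp\bigl(i\ell e^{-t\lambda_k}\bigr)e^{-t\lambda_k}e_k(x)e_k(y)
=\sum_{\nu\ge0}\frac{(i\ell)^\nu}{\nu!}\,p_{(\nu+1)t}(x,y).
\]
By Cauchy--Schwarz, the first series converges absolutely and is bounded by $\sqrt{p_t(x,x)p_t(y,y)}\le Ct^{-n/2}$. By \eqref{eq:heat2} and $e^2<8$, the second is bounded by $Ct^{-n/2}e^{8|\ell|-r(x,y)/\sqrt t}$. Since $\min\{1,X\}\le X^{1/(1+|\ell|)}$ for $X>0$, the two bounds imply that
\[
|K_\ell(x,y)|\le Ct^{-n/2}e^{-r(x,y)/s_\ell},\qquad s_\ell=(1+|\ell|)\sqrt t .
\]
Recalling that $N=n+2$, we obtain
\begin{equation}\label{eq:kernel}
|K(x,y)|\le C\|\theta\|_{C^N}\sum_{\ell\in\Z}(1+|\ell|)^{-2}\,s_\ell^{-n}e^{-r(x,y)/s_\ell}.
\end{equation}
By \eqref{eq:volume}, the integral of $|K|$ in either variable is at most $C\|\theta\|_{C^N}$. Schur's test finishes the proof.
\end{proof}

The third lemma deals with the square root in \eqref{eq:wavelet}. Kernel estimates for Schwartz symbols, such as \cite[Lemma 2]{cy}, do not apply directly to $F$: if $G(s)=e^{-s}$, then $F(s)\sim\sqrt s$ at the origin. Moreover, $F$ may vanish inside $(0,\infty)$, and the square root of a smooth nonnegative function need not be $C^2$ even at a flat zero \cite{glaeser}. The monotonicity of $G$ supplies the regularity that we need.

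\begin{lemma}\label{lem:root}
The function $F$ is $C^N$ on $(0,\infty)$, and $\|F(2^\nu\,\cdot)\|_{C^N([1/2,2])}\le C2^{-|\nu|/4}$ for all $\nu\in\Z$.
\end{lemma}

\begin{proof}
Normalize $G(0)=1$. For $x\in\R$, put $a(x)=G(2^x)^2$ and $h(x)=a(x-1)-a(x)=F(2^x)^2\in[0,1]$. Since $G$ is Schwartz, each derivative of $a$ is bounded on $\R$. Also $h(x)\le C2^{-|x|}$, by the mean value theorem for $x\le0$ and by the decay of $G$ for $x\ge0$. It therefore suffices to show that $\sqrt h\in C^N(\R)$ and
\begin{equation}\label{eq:root}
\bigl|(\sqrt h\,)^{(k)}\bigr|\le Ch^{1/4}\qquad(0\le k\le N).
\end{equation}

Let $J=4(N+1)$, let $0<\varepsilon\le1$, and put $h_\varepsilon=h+\varepsilon$. Fix $x$, and define $\delta\in(0,1]$ by $h_\varepsilon(x)=2\delta^J$. As $a$ is monotone, its oscillation on $[x-1,x]$ equals $h(x)$. Thus the functions
\[
y\mapsto a(x-\delta y)-a(x)\qquad\text{and}\qquad y\mapsto a(x-1+\delta y)-a(x-1)
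\]
are bounded by $2\delta^J$ on $[0,1]$. Their $J$th derivatives are bounded by $C\delta^J$, so their Taylor polynomials of degree $J-1$ at $y=0$ are bounded by $C\delta^J$ on $[0,1]$. All norms on polynomials of degree less than $J$ are equivalent, so the coefficients are bounded by $C\delta^J$ as well. This controls $a^{(k)}$ at both $x$ and $x-1$, and gives
\[
|h_\varepsilon^{(k)}(x)|\le C\delta^{J-k}\le C\delta^{-k}h_\varepsilon(x)\qquad(1\le k<J).
\]
By the chain rule, $(\sqrt{h_\varepsilon}\,)^{(k)}$ is a fixed linear combination of the products $\sqrt{h_\varepsilon}\prod_i\bigl(h_\varepsilon^{(k_i)}/h_\varepsilon\bigr)$ with $k_i\ge1$ and $\sum_ik_i=k$. For $0\le k\le N+1=J/4$, it follows that
\[
\bigl|(\sqrt{h_\varepsilon}\,)^{(k)}(x)\bigr|\le C\delta^{J/2-k}\le C\delta^{J/4}\le Ch_\varepsilon(x)^{1/4},
\]
with $C$ independent of $x$ and $\varepsilon$. By the Arzel\`a--Ascoli theorem, $\sqrt{h_\varepsilon}\to\sqrt h$ in $C^N$ on compact intervals along a sequence $\varepsilon\to0$. This proves \eqref{eq:root}.
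\end{proof}

We can now expand each wavelet in resolvent differences.

\begin{theorem}\label{thm:lp}
There is a constant $A$, depending only on $\M$ and $G$, such that for $1<q\le2$ and $f\in\Lb^q(\M)$,
\[
\sum_{j\in\Z}\|\Psi_jf\|_q^2\le\frac A{q-1}\|f\|_q^2 .
\]
\end{theorem}

\begin{proof}
Choose a smooth $\eta$ supported in $[1/2,2]$ with $\sum_{\nu\in\Z}\eta(2^{-\nu}s)=1$ for $s>0$, and set
\[
\theta_\nu(s)=F(2^\nu s)\,\eta(s)/\sigma(s).
\]
Since $\sigma$ is smooth and positive on $[1/2,2]$, Lemma \ref{lem:root} gives $\|\theta_\nu\|_{C^N}\le C2^{-|\nu|/4}$. We have $F(s)=\sum_\nu\theta_\nu(2^{-\nu}s)\sigma(2^{-\nu}s)$ for all $s\ge0$, with both sides vanishing at $s=0$. Hence
\begin{equation}\label{eq:expansion}
\Psi_j=\sum_{\nu\in\Z}\theta_\nu(2^{j-\nu}L)\,D_{j-\nu}
\end{equation}
on $\Lb^q(\M)$. Indeed, the series converges in operator norm by Lemma \ref{lem:scale}, and the two sides agree on the eigenfunctions, whose span is dense. The triangle inequality in $\ell^2(\Z)$, Lemma \ref{lem:scale}, and Lemma \ref{lem:telescope} now give
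\[
\Bigl(\sum_j\|\Psi_jf\|_q^2\Bigr)^{1/2}
\le C\sum_\nu2^{-|\nu|/4}\Bigl(\sum_j\|D_{j-\nu}f\|_q^2\Bigr)^{1/2}
\le\frac C{\sqrt{q-1}}\|f\|_q .\qedhere
\]
\end{proof}

\section{Bounding Nonwindowed Geometric Scattering}

\subsection{The $q$-nonwindowed Geometric Scattering Norm}\label{sec:main}

The following is \cite[Theorem 12]{cy}, with the hypothesis $c_1c_2<2$ removed and the dependence on $q$ made explicit.

\begin{theorem}\label{thm:main}
Let the wavelets be given by \eqref{eq:wavelet}, let $1<q\le2$, and put $C_q=(A/(q-1))^{q/2}$, with $A$ as in Theorem \ref{thm:lp}. For all $m\ge1$ and all $f,g\in\Lb^q(\M)$, we have
\[
\|\overline S_q^mf-\overline S_q^mg\|_{\ell^2(\Z^m)}^q\le C_q^m\|f-g\|_q^q
\qquad\text{and}\qquad
\|\overline S_q^mf\|_{\ell^2(\Z^m)}^q\le C_q^m\|f\|_q^q .
\]
\end{theorem}

\begin{proof}
Let $E_m=\sum_{p\in\Z^m}\|U[p]f-U[p]g\|_q^2$, so that $E_0=\|f-g\|_q^2$. The inequality $\bigl||u|-|v|\bigr|\le|u-v|$ and Theorem \ref{thm:lp} give
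\[
E_{m+1}\le\sum_{p\in\Z^m}\sum_{j\in\Z}\bigl\|\Psi_j\bigl(U[p]f-U[p]g\bigr)\bigr\|_q^2\le\frac A{q-1}E_m .
\]
By the reverse triangle inequality and induction,
\[
\|\overline S_q^mf-\overline S_q^mg\|_{\ell^2(\Z^m)}^2\le E_m\le\Bigl(\frac A{q-1}\Bigr)^m\|f-g\|_q^2 .
\]
Raising this to the power $q/2$ proves the first claim. The second is the case $g=0$.
\end{proof}

Isometry invariance holds for the same reason as in \cite{geometric,cy}. If $\xi:\M\to\M'$ is an isometry, then $f\mapsto f\circ\xi^{-1}$ intertwines the two Laplacians, commutes with the modulus, and preserves $\Lb^q$ norms. It therefore leaves every scattering coefficient unchanged.

\subsection{The Littlewood--Paley $g$-function}

Theorem \ref{thm:main} did not need the $g$-function bound of \cite[Corollary 8]{cy}, but the same lemmas yield it if we allow one more standard tool. Let $\HL v(x)$ be the supremum of the averages of $|v|$ over balls centered at $x$. The Hardy--Littlewood maximal theorem \cite{cw} states that $\|\HL v\|_q\le\kappa\|v\|_q$ for $q>1$, where $\kappa=\kappa(\M,q)$. The idea of weighting by a maximal function is Stein's \cite{stein}, and the construction of the weight below is Rubio de Francia's \cite{rdf}. In this subsection, $C$ may also depend on $q$.

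\begin{corollary}
For $1<q<2$ and $f\in\Lb^q(\M)$, we have $\bigl\|(\sum_j|\Psi_jf|^2)^{1/2}\bigr\|_q\le C\|f\|_q$.
\end{corollary}

\begin{proof}
Assume that $f\ne0$, and let $w=\sum_{k\ge0}(2\kappa)^{-k}\HL^k|f|$ and $\omega=w^{2-q}$. Then $w>0$, $|f|\le w$, $\|w\|_q\le2\|f\|_q$, and $\HL w\le2\kappa w$. Jensen's inequality gives $\HL\omega\le(\HL w)^{2-q}\le C\omega$. The computation in \eqref{eq:volume} also shows that
\begin{equation}\label{eq:maximal}
s^{-n}\int_\M e^{-r(x,y)/s}|v(y)|\,d\mu(y)\le C\,\HL v(x).
\end{equation}
It follows that $|e^{-tL}f|\le C\,\HL f$ for all $t>0$; use \eqref{eq:heat2} when $t\le T$ and $p_t\le C$ when $t>T$. Hence $w_j\le2|R_jf|+|R_{j-1}f|\le Cw$, and \eqref{eq:weighted} gives
\[
\sum_j\|D_jf\|_X^2\le C\|f\|_q^q,\qquad\text{where }X=\Lb^2(\M,\omega^{-1}d\mu).
\]

Next, let $\theta$ and $K$ be as in Lemma \ref{lem:scale} and its proof, with $\|\theta\|_{C^N}=1$. By \eqref{eq:kernel} and \eqref{eq:maximal}, we have $\int|K(x,y)|\omega(y)\,d\mu(y)\le C\omega(x)$. Cauchy--Schwarz then gives
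\[
\frac{|\theta(tL)v(x)|^2}{\omega(x)}\le C\int_\M|K(x,y)|\frac{|v(y)|^2}{\omega(y)}\,d\mu(y).
\]
Integrating in $x$ shows that $\|\theta(tL)v\|_X\le C\|v\|_X$. Applied to $f$, the series \eqref{eq:expansion} converges absolutely almost everywhere. We may therefore repeat the last step of the proof of Theorem \ref{thm:lp} in $X$, which gives $\sum_j\|\Psi_jf\|_X^2\le C\|f\|_q^q$. By H\"older's inequality as in \eqref{eq:holder},
\[
\Bigl\|\Bigl(\sum_j|\Psi_jf|^2\Bigr)^{1/2}\Bigr\|_q^2\le\|w\|_q^{2-q}\sum_j\|\Psi_jf\|_X^2\le C\|f\|_q^2 .\qedhere
\]
\end{proof}

\section{Diffeomorphism Stability}

A function is $\lambda$-bandlimited if it lies in the span of the $e_k$ with $\lambda_k<\lambda$. With Theorem \ref{thm:main} in hand, the argument of \cite[Section 5]{cy} gives stability for such functions on every $\M$. It uses \cite[Lemma H.1]{geometric}, which states that the kernel $K^{(\lambda)}(x,y)=\sum_{\lambda_k\le\lambda}e_k(x)e_k(y)$ satisfies $\|\nabla K^{(\lambda)}\|_\infty\le C(\M)\lambda^n$.

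\begin{corollary}
Let $1<q\le2$ and $m\ge1$. If $f$ is $\lambda$-bandlimited and $\xi$ is a diffeomorphism of $\M$, then
\[
\|\overline S_q^mf-\overline S_q^mV_\xi f\|_{\ell^2(\Z^m)}\le C\Bigl(\frac A{q-1}\Bigr)^{m/2}\lambda^n\|\xi\|_\infty\|f\|_q .
\]
\end{corollary}

\begin{proof}
The kernel $K^{(\lambda)}$ reproduces $f$, so $\|f-V_\xi f\|_\infty\le\|\xi\|_\infty\|\nabla f\|_\infty\le C\lambda^n\|\xi\|_\infty\|f\|_1$. By H\"older's inequality, $\|f-V_\xi f\|_q\le C\mu(\M)\lambda^n\|\xi\|_\infty\|f\|_q$. Now apply Theorem \ref{thm:main} with $g=V_\xi f$.
\end{proof}

\section{Conclusions and Future Work}

The square summability of nonwindowed scattering coefficients comes from the midpoint identity \eqref{eq:midpoint} and the convexity of $|\cdot|^q$. Beyond the contractivity of the heat flow, the geometry of $\M$ enters the proof of Theorem \ref{thm:main} only through the single scale estimate of Lemma \ref{lem:scale}. In particular, the restriction on the manifold can be dropped, as asked in \cite[Section 6]{cy}. Our argument bypasses the weak $(1,1)$ estimate of \cite[Lemma 6]{cy} and does not reprove it.

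The proof of Lemma \ref{lem:telescope} applies, with the same constant, to any strongly continuous contraction semigroup on a real $\Lb^q$ space. It would be interesting to use it for graph Laplacians built from point clouds, with the aim of bounding scattering moments uniformly in the number of sample points.

\end{document}
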